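# STABILITY FORCES HILBERT GEOMETRY ALONG THE FREE DIRECTIONS OF LIPSCHITZ PSEUDOMONOTONE VARIATIONAL INEQUALITIES IN 2-UNIFORMLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient methods in Banach spaces are commonly analysed for a Lipschitz pseudomonotone operator on a 2-uniformly convex space. We show that these hypotheses conflict with well-posedness. If a solution is stable under small perturbations of the right-hand side, with no rate required, then every closed subspace of directions left free by the constraint is isomorphic to a Hilbert space. Consequently, on a 2-uniformly convex space not isomorphic to a Hilbert space, every locally Lipschitz monotone operator has meagre range. In $\ell_p$, $L_p$ and $W^{1,p}$ with $1<p<2$ we find the exact regularity threshold: an $\alpha$-Hölder pseudomonotone operator with a stable interior solution exists if and only if $\alpha\le p-1$. Finally, for each $p\in(1,2]$ we construct a uniformly convex space that carries a Lipschitz, monotone, coercive operator but has no equivalent $p$-uniformly smooth norm.

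**Keywords.** Variational inequality, pseudomonotone operator, well-posedness, 2-uniformly convex space, Rademacher type.

**2020 Mathematics Subject Classification:** 47H05, 47J20, 46B03, 49K40.

## 1. Introduction

Stampacchia's theorem [20] gives existence, uniqueness and continuous dependence on the data for coercive linear variational inequalities in Hilbert spaces. Nonlinear models, such as contact problems for power-law materials, lead instead to $L_p$ and $W^{1,p}$. This is a main reason for extending iterative methods to Banach spaces.

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:C\to E^*$. We write $VI(C,A)$ for the set of $x\in C$ such that
$$\langle y-x,Ax\rangle\ge0\qquad\forall\,y\in C.\tag{1.1}$$

The subgradient extragradient method of Censor et al. [4] was carried to 2-uniformly convex spaces by Cai et al. [3]. Ma [12] added adaptive step sizes, and Shehu [18] gave a single projection method with applications to contact problems. Ugwunnadi et al. [21] introduced two inertial terms and treated pseudomonotone operators. All of these Banach space papers assume that $E$ is 2-uniformly convex and that $A$ is Lipschitz.

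The introduction of [21] argues for the wider modelling power of Banach spaces, while its example is posed in $L_2[0,1]$. This suggests a question: *which well-posed problems do these hypotheses add to the Hilbert space theory?*

We use a weak form of well-posedness. For $x\in C$ put
$$\operatorname{res}(x)=\inf\{\|f\|: f\in E^*,\ x\in VI(C,A-f)\}.$$
At interior points of $C$ this equals $\|Ax\|$. A solution $x^*$ is **stable** if, for some $\rho>0$,
$$x_n\in C,\quad\|x_n-x^*\|\le\rho,\quad\operatorname{res}(x_n)\to0\quad\Longrightarrow\quad x_n\to x^*.\tag{1.2}$$
Neither a rate nor solvability of the perturbed problems is required. Uniform monotonicity, strong pseudomonotonicity, and an error bound at an isolated solution each imply stability.

A closed subspace $Y$ is **free** at $x^*$ if $x^*+y\in C$ for all sufficiently small $y\in Y$. At an interior point, $E$ itself is free.

The closest earlier results assume a quadratic lower bound or a potential.

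A bounded coercive linear operator $E\to E^*$ makes $E$ isomorphic to a Hilbert space; see [6]. Borchard and Wachsmuth [2, Theorem 2.6] reached the same conclusion for any operator that is Lipschitz and strongly monotone on a ball. Related criteria in 2-uniformly convex spaces appear in [9].

For gradients of convex functions one can use renorming. A bump function with Lipschitz derivative yields a 2-uniformly smooth norm [5, 8], and Kwapień's theorem [11] then applies.

Neither approach covers a non-potential operator satisfying only (1.2). Our contributions are as follows.

- If $E$ is 2-uniformly convex and $A$ is Lipschitz and pseudomonotone, every subspace that is free at a stable solution is isomorphic to a Hilbert space. The bound on the isomorphism constant has the optimal order (Theorem 3.4 and Example 4.3).
- Suppose $E$ is 2-uniformly convex and not isomorphic to a Hilbert space. Then every locally Lipschitz monotone $A:E\to E^*$ has meagre range. Also, for every Lipschitz monotone equation with a unique solution, no method depending continuously on the operator values attains a prescribed rate on a generic translate of that equation (Theorem 3.5).
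- In $\ell_p$, $L_p$ and $W^{1,p}$, $1<p<2$, the best Hölder exponent of a pseudomonotone operator with a stable interior solution is exactly $p-1$ (Theorem 3.7 and Corollary 3.8).
- The renorming theorem for gradients fails for general monotone operators, for every fixed power type of smoothness (Theorem 3.9).

These results concern the scope of the convergence theorems cited above, and do not contradict them.

Section 2 collects the tools. Section 3 proves the main results. Section 4 treats Signorini and box constraints and shows that the hypotheses are needed.

## 2. Preliminaries

All spaces are real, and $B_E$ is the closed unit ball of $E$. An operator $A$ is *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$. It is *pseudomonotone* if $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$. In the latter case every $x^*\in VI(C,A)$ satisfies
$$\langle x-x^*,Ax\rangle\ge0\qquad\forall\,x\in C.\tag{2.1}$$

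A space is *2-uniformly convex* if its modulus of convexity is at least $ct^2$. It is *$p$-uniformly smooth* if its modulus of smoothness is at most $ct^p$.

Let $\varepsilon_i$ be independent uniform signs. A space has *type $s$* with constant $T$ if
$$\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|\le T\Big(\sum_i\|x_i\|^s\Big)^{1/s}$$
for all finite families. We say that $\ell_p$ is *finitely representable* in $E$ if each $\ell_p^n$ embeds into $E$ with distortion arbitrarily close to $1$. The Banach–Mazur distance from $Y$ to a Hilbert space is denoted by $d(Y)$.

**Lemma 2.1.** [5, 15]

(i) *A 2-uniformly convex space $E$ is reflexive and has cotype 2. There is $K\ge1$ such that*
$$\tfrac12\big(\|f+g\|^2+\|f-g\|^2\big)\le\|f\|^2+K^2\|g\|^2\qquad\forall\,f,g\in E^*.$$
*In particular, $E^*$ has type 2.*

(ii) *If $E$ has an equivalent $p$-uniformly smooth norm, there is $c$ such that $\mathbb E\|\sum d_k\|^p\le c\sum\mathbb E\|d_k\|^p$ for all finite martingale difference sequences in $E$.*

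(iii) *Suppose $E$ has no equivalent norm that is both uniformly convex and uniformly smooth. Then for each $k$ there are $x_1,\dots,x_k\in B_E$ with*
$$\Big\|\sum_{i\le j}x_i-\sum_{i>j}x_i\Big\|\ge k-\tfrac12\qquad(1\le j\le k).$$

**Lemma 2.2.** [11] *Let $E$ have cotype 2. There is $c(E)$ such that every closed subspace $Y$ of type 2 with constant $T$ satisfies $d(Y)\le c(E)T$.*

For a function $G$ on $\{-1,1\}^n$, let $D_iG(\varepsilon)=\frac12(G(\varepsilon)-G(\varepsilon^i))$, where $\varepsilon^i$ is $\varepsilon$ with its $i$th sign reversed. The use of such differences to obstruct nonlinear maps goes back to Enflo [7].

**Lemma 2.3.** *Let $X=\sum_i\varepsilon_ix_i$ with $x_i\in E$, and let $G:\{-1,1\}^n\to E^*$. Then*
$$\mathbb E\langle X,G\rangle\le\sum_i\|x_i\|\,\mathbb E\|D_iG\|.\tag{2.2}$$
*If $E$ is 2-uniformly convex, then*
$$\mathbb E\|G-\mathbb EG\|^2\le K^2\sum_i\mathbb E\|D_iG\|^2.\tag{2.3}$$
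*For real-valued $G$, (2.3) holds with $K=1$.*

*Proof.* We have $\mathbb E\,\varepsilon_iG=\mathbb E\,\varepsilon_iD_iG$, which gives (2.2). The $i$th difference of the Doob martingale of $G$ is $\mathbb E[D_iG\mid\varepsilon_1,\dots,\varepsilon_i]$. It equals $\varepsilon_i$ times a function of the earlier signs. Apply Lemma 2.1(i) successively, and then Jensen's inequality. □

**Lemma 2.4.** *Let $E$ be reflexive and let $A:C\to E^*$ be monotone and continuous. If $\{f:VI(C,A-f)\ne\emptyset\}$ is not meagre in $E^*$, then $VI(C,A-f)$ has a stable solution for some $f$.*

*Proof.* Let $N_C$ be the normal cone map. The operator $A+N_C$ is maximal monotone [17, Theorem 3]. Hence so is its inverse $S:f\mapsto VI(C,A-f)$.

The graph of $S$ is sequentially closed for the norm topology on $E^*$ and the weak topology on $E$. By reflexivity, the sets $\{f:S(f)\cap kB_E\neq\emptyset\}$, $k\in\mathbb N$, are closed. By hypothesis one of them has an interior point.

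Kenderov's theorem [13, Theorem 2.30] states that a maximal monotone operator on an Asplund space is single-valued and norm-to-norm upper semicontinuous on a dense $G_\delta$ subset of the interior of its domain. At any such $f$, the point $S(f)$ is stable. □

## 3. Main Results

The first two theorems use the following conditions.

**Assumption 3.1.**

- (A1) $E$ is 2-uniformly convex, and $C\subset E$ is closed and convex.
- (A2) $A:C\to E^*$ is pseudomonotone and $L$-Lipschitz, with $L>0$.
- (A3) $x^*\in VI(C,A)$.

We shall find approximate solutions far from $x^*$ by adding many small vectors with random signs.

Call an odd function $W:\{-1,1\}^n\to E$ **$\sigma$-diffuse** if
$$\sum_i\mathbb E\|D_iW\|^2\le\sigma^2\quad\text{and}\quad\mathbb E\langle W,F(W)\rangle\le\ell\sigma^2\tag{3.1}$$
for every $\ell$-Lipschitz map $F$ from the convex hull of the values of $W$ into $E^*$. If $W$ is $\sigma$-diffuse and $R>0$, then $RW$ is $R\sigma$-diffuse.

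**Lemma 3.2.** *Let $X=\sum_i\varepsilon_ix_i$ and $\tau^2=\sum_i\|x_i\|^2$. Then $X$ is $\tau$-diffuse. If $\mathbb E\|X\|=1$, then $W=X/\max\{1,\|X\|\}$ is $2\tau$-diffuse, and*
$$\|W\|\le1,\qquad\mathbb E(1-\|W\|)^2\le\tau^2.$$

*Proof.* The first assertion follows from (2.2).

The radial retraction onto $B_E$ is 2-Lipschitz, so $\|D_iW\|\le2\|x_i\|$. Since $\mathbb EW=0$, we may assume $F(0)=0$ in (3.1). Put $G=F(W)/\max\{1,\|X\|\}$. Then $\|F(W)\|\le\ell$ and $\|D_iG\|\le3\ell\|x_i\|$. By (2.2),
$$\mathbb E\langle W,F(W)\rangle=\mathbb E\langle X,G\rangle\le3\ell\tau^2.$$
Finally, $1-\|W\|\le|1-\|X\||$, and the variance of $\|X\|$ is at most $\tau^2$ by Lemma 2.3. □

**Lemma 3.3.** *Suppose Assumption 3.1 holds. Let $W$ be $\sigma$-diffuse, $\sigma>0$, with $x^*+2W(\varepsilon)\in C$ for all $\varepsilon$. Then there are points $x_\varepsilon\in C$ such that*
$$\|x_\varepsilon-x^*-W(\varepsilon)\|\le\sigma,\qquad\big(\mathbb E\operatorname{res}(x_\varepsilon)^2\big)^{1/2}\le(K+6)L\sigma.$$

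*Proof.* Translate so that $x^*=0$, and put $g=\mathbb E\,A(W)$. For $y\in C$ we have $W+y/2\in C$. By (2.1) and (3.1),
$$0\le\mathbb E\langle W+y/2,A(W+y/2)\rangle\le L\sigma^2+\tfrac12\langle y,g\rangle+\tfrac14L\|y\|^2.$$
If $\|y\|\le2\sigma$, use this as it stands. Otherwise apply it to $2\sigma y/\|y\|\in C$. In both cases,
$$\langle y,g\rangle+2L\sigma^2\ge-2L\sigma\|y\|\qquad\forall\,y\in C.$$
The right side is a continuous concave function on $E$. The sandwich theorem places a continuous affine function between the two sides. Its linear part $g_1$ has norm at most $2L\sigma$, and its constant term is nonnegative. Hence $g_0=g-g_1$ satisfies
$$\langle y,g_0\rangle\ge-2L\sigma^2\qquad\forall\,y\in C.$$

Fix $\varepsilon$. Since $W$ is odd, $-2W\in C$, and so $\langle W,g_0\rangle\le L\sigma^2$. Thus $W$ minimizes $g_0$ over $C$ up to $3L\sigma^2$.

Ekeland's principle and the sum rule give $x_\varepsilon\in C$ and $g_2\in E^*$ with $\|x_\varepsilon-W\|\le\sigma$ and $\|g_2\|\le3L\sigma$, such that $x_\varepsilon$ minimizes $g_0+g_2$ over $C$. Therefore
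$$\operatorname{res}(x_\varepsilon)\le\|Ax_\varepsilon-g_0-g_2\|\le\|A(W)-g\|+6L\sigma.$$
By (2.3) and (3.1), $\mathbb E\|A(W)-g\|^2\le K^2L^2\sigma^2$. □

**Theorem 3.4.** *Suppose Assumption 3.1 holds. Let $Y\neq\{0\}$ be a closed subspace with $x^*+2RB_Y\subset C$, where $R>0$. Suppose that*
$$\operatorname{res}(x)\ge\delta>0\quad\text{whenever } x\in C,\ \ R/2\le\|x-x^*\|\le2R.\tag{3.2}$$
*Then*
$$d(Y)\le c\,\frac{LR}{\delta},\tag{3.3}$$
*where $c$ depends only on $E$. In particular, every subspace that is free at a stable solution is isomorphic to a Hilbert space.*

*Proof.* The functional $Ax^*$ vanishes on $Y$. For a unit vector $y\in Y$, the point $x=x^*+Ry$ therefore belongs to $VI(C,A-f)$ with $f=Ax-Ax^*$. Hence $\delta\le LR$.

Let $x_1,\dots,x_n\in Y$ satisfy $\mathbb E\|\sum\varepsilon_ix_i\|=1$, and put $\tau^2=\sum\|x_i\|^2$. We claim that
$$\tau\ge\frac{\delta}{3(K+6)LR}.\tag{3.4}$$
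This is clear if $\tau>1/8$.

Otherwise take $W$ from Lemma 3.2, and apply Lemma 3.3 to $RW$ with $\sigma=2R\tau\le R/4$. Chebyshev's inequality gives $\|W\|\ge3/4$ with probability at least $3/4$. On this event $R/2\le\|x_\varepsilon-x^*\|\le2R$. Thus
$$\tfrac{\sqrt3}{2}\,\delta\le2(K+6)LR\tau,$$
which proves (3.4).

So $Y$ has type 2 with constant $3(K+6)LR/\delta$, and Lemma 2.2 gives (3.3). If $x^*$ is stable, then (3.2) holds for every sufficiently small $R$, with some $\delta>0$. □

Pseudomonotonicity was used only through (2.1). For the qualitative conclusion, the Lipschitz condition is needed only near $x^*$, since $C$ may be intersected with a small ball.

We now turn to solvability and rates. A **continuous method** consists of a point $x_1\in E$ and continuous maps $\Phi_n,\Psi_n:(E^*)^n\to E$. Applied to an operator $B:E\to E^*$, it produces query points and outputs
$$x_{n+1}=\Phi_n(Bx_1,\dots,Bx_n),\qquad u_n=\Psi_n(Bx_1,\dots,Bx_n).$$
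For $C=E$ this includes the scheme of [21] with any prescribed step sizes and inertial parameters. Write $u_n(v)$ for the outputs when $B=A(\cdot-v)$.

**Theorem 3.5.** *For a 2-uniformly convex space $E$, the following are equivalent.*

(a) *$E$ is isomorphic to a Hilbert space.*

(b) *Some variational inequality in $E$ with a Lipschitz pseudomonotone operator has a stable solution in the interior of its constraint set.*

(c) *Some locally Lipschitz monotone operator $A:E\to E^*$ has nonmeagre range.*

(d) *There are a Lipschitz monotone $A:E\to E^*$ whose only zero is $0$, a continuous method, and positive numbers $r_n\to0$, such that $\|u_n(v)-v\|=O(r_n)$ for all $v$ in a nonmeagre subset of $E$.*

*Proof.* Under (a), the Riesz map of an equivalent inner product gives (b), (c) and (d). Theorem 3.4 gives (b)⇒(a). Together with Lemma 2.4, it also gives (c)⇒(a).

Suppose (d) holds and (a) fails. Each $u_n$ is continuous in $v$, so the sets
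$$\{v:\|u_n(v)-v\|\le kr_n\ \text{for all } n\},\qquad k\in\mathbb N,$$
are closed. One of them contains a ball $v_0+\rho B_E$. Fix $n$ such that $\|u_n(v)-v\|\le\rho/8$ on this ball.

By Lemma 2.2, $E$ does not have type 2. Lemma 3.2 therefore supplies random vectors $W$ with $\tau\to0$ and $\|W\|\to1$ in probability. Put $v=v_0-\rho W$.

For fixed $z\in E$, apply Lemma 3.3 with $C=E$ to the monotone operator $w\mapsto A(z-v_0+w)-A(z-v_0)$. If $L$ is a Lipschitz constant of $A$, we obtain
$$\big(\mathbb E\|A(z-v)-A(z-v_0)\|^2\big)^{1/2}\le2(K+7)L\rho\tau\longrightarrow0.$$
By induction, using the Lipschitz condition and the continuity of the method, the first $n$ query points and operator values for $v$ converge in probability to those for $v_0$. Hence $u_n(v)\to u_n(v_0)$ in probability. This contradicts
$$\|u_n(v)-u_n(v_0)\|\ge\rho\|W\|-\rho/4.$$
∎

Next we determine how far the Lipschitz condition must be relaxed. Inequality (2.3) is too weak to reach the exact Hölder exponent. Instead, we show that a sufficiently regular pseudomonotone operator is asymptotically a positive multiple of a linear map on suitable random cones. This is related in spirit to the description of pseudoaffine maps in [1].

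The following lemma is an elementary form of the fundamental theorem of projective geometry. Here $\operatorname{cone}$ denotes the set of nonnegative linear combinations.

**Lemma 3.6.** *Let $m\ge3$ and $P=\mathbb R^m_+\setminus\{0\}$. Let $\lambda:P\to P$ be continuous and constant on rays. Suppose that $\lambda_j(a)=0$ whenever $a_j=0$, and that*
$$\lambda(a+b)\in\operatorname{cone}\{\lambda(a),\lambda(b)\}\qquad\forall\,a,b\in P.\tag{3.5}$$
*Then there are $c_1,\dots,c_m>0$ such that each $\lambda(a)$ is a positive multiple of $(c_1a_1,\dots,c_ma_m)$.*

*Proof.* For $i\ne j$ and $t\ge0$, let $\varphi_{ij}(t)\in[0,\infty]$ be the ratio $\lambda_i/\lambda_j$ at $te_i+e_j$. This function is continuous, vanishes at $0$, and tends to $\infty$ at $\infty$. Hence $O_{ij}=\{t>0:0<\varphi_{ij}(t)<\infty\}$ is open and nonempty.

Split $a$ into its $\{i,j\}$ part and the rest. By (3.5), if $a_j>0$, then $(\lambda_i(a),\lambda_j(a))$ is either zero or has ratio $\varphi_{ij}(a_i/a_j)$.

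Let $i,j,k$ be distinct, $s>0$ and $t\in O_{jk}$. At the point $st\,e_i+te_j+e_k$ we have $\lambda_j=\varphi_{jk}(t)\lambda_k$. It follows that
$$\varphi_{ik}(st)=\varphi_{ij}(s)\varphi_{jk}(t).\tag{3.6}$$
Indeed, this is clear if $\lambda_k>0$. If $\lambda_k=0$, then $\lambda_j=0<\lambda_i$, and both sides are infinite.

Thus $tO_{ij}=O_{ik}$ for every $t\in O_{jk}$. So $O_{ij}$ is invariant under multiplication by all numbers near $1$, and therefore equals $(0,\infty)$. This holds for all pairs, so (3.6) holds for all $s,t>0$.

Setting $s=1$ and $t=1$ in turn shows that the three functions in (3.6) are constant multiples of one continuous multiplicative function $t^\gamma$.

Both $\lambda(e_i+e_j)$ and $\lambda(e_i+e_k)$ satisfy the linear equation
$$\xi_i=\varphi_{ij}(1)\xi_j+\varphi_{ik}(1)\xi_k.$$
By (3.5), so does $\lambda(2e_i+e_j+e_k)$. This gives $1=2\cdot2^{-\gamma}$, so $\gamma=1$.

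Take $c_1=1$ and $c_i=\varphi_{i1}(1)$ for $i>1$. The conclusion holds when $a_1>0$, and extends to $P$ by continuity. □

**Theorem 3.7.** *Let $1<p<s\le2$. Suppose that $\ell_p$ is finitely representable in a Banach space $E$ and that $E^*$ has type $s$. Let $A:C\to E^*$ be pseudomonotone, and let $x^*\in VI(C,A)$ be an interior point of $C$. Suppose that*
$$\|Ax-Ay\|\le\omega(\|x-y\|)$$
*near $x^*$, where $\omega$ is finite and nondecreasing and $\omega(t)=o(t^{p-1})$ as $t\to0$. Then $x^*$ is not stable.*

*Proof.* Suppose $x^*$ is stable. After translation and rescaling, we may assume that $x^*=0$, that $3B_E$ lies in the interior of $C$, and that both (1.2) and the bound by $\omega$ apply on $3B_E$.

Then $A0=0$ and $\|Ax\|\le M:=\omega(3)$ on $3B_E$. Moreover, $\|Ax\|$ is bounded away from zero on every annulus $r\le\|x\|\le3$ with $r>0$. Let $\delta>0$ be a lower bound for $r=1/2$.

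Let $T$ be the type constant of $E^*$, and put $K_0=2TM$. Fix $m\ge3$; the constants $\delta$ and $K_0$ do not depend on $m$.

**Step 1. Choice of vectors.** For each $n$, choose $e_{ji}\in E$, for $j\le m$ and $i\le n$, such that
$$\tfrac12|t|_p\le\Big\|\sum t_{ji}e_{ji}\Big\|\le|t|_p\qquad\forall\,t\in\mathbb R^{mn}.$$
Put
$$X_j=n^{-1/p}\sum_i\varepsilon_{ji}e_{ji},\qquad X(a)=\sum_ja_jX_j,\qquad D=\{a\in\mathbb R_+^m:|a|_p\le2\}.$$
Then $|a|_p/2\le\|X(a)\|\le|a|_p$.

By (2.2), for $a\in D$ and $z\in B_E$,
$$\mathbb E\langle X(a),A(z+X(a))\rangle\le\theta_n:=m\,n^{1-1/p}\,\omega(4n^{-1/p})\longrightarrow0.\tag{3.7}$$
By (2.1), the variable $\langle X(a),AX(a)\rangle$ is nonnegative, so it tends to zero in mean. For $i\ne j$, independence gives
$$\mathbb E\langle X_i,AX_j\rangle^2\le M^2n^{1-2/p}\longrightarrow0.$$

From (2.1) and (3.7) we get $\langle-z,\mathbb EA(z+X_j)\rangle\le\theta_n$. Taking the supremum over $\|z\|=t\le1$ gives $\|\mathbb EAX_j\|\le\theta_n/t+\omega(t)$. Hence $\mathbb EAX_j\to0$.

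The vectors $AX_j$ are independent, with norms in $[\delta,M]$. Conditional Jensen's inequality and symmetrization therefore yield, for $b\in\mathbb R^m$,
$$\delta|b|_\infty-o(1)\le\mathbb E\Big\|\sum_jb_jAX_j\Big\|\le K_0|b|_s+o(1).\tag{3.8}$$

The norm in (3.8) concentrates at its mean. To see this, approximate the bounded uniformly continuous function $(x_j)\mapsto\|\sum b_jAx_j\|$ on $(B_E)^m$ uniformly by Lipschitz functions, using infimal convolution. By Lemma 2.3, each fixed Lipschitz function of $(X_j)$ has variance $O(n^{1-2/p})$.

By equicontinuity and finite nets, these convergences in mean remain valid after taking suprema over $a\in D$ and $|b|_\infty\le1$. We may thus fix one choice of signs for each $n$ so that all the errors tend to zero simultaneously.

Pass to the ultrapowers $\tilde E$ of $E$ and $Z$ of $E^*$ along a free ultrafilter. With the limit pairing, $\tilde E$ is norming for $Z$. The operator $A$ induces a continuous map $\tilde A$ from the open ball of radius $3$ in $\tilde E$ into $Z$. It satisfies
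$$\langle w,\tilde Aw\rangle\ge0,\qquad\langle w-z,\tilde Az\rangle>0\ \Rightarrow\ \langle w-z,\tilde Aw\rangle\ge0.\tag{3.9}$$

Let $y_j\in\tilde E$ be the class of the chosen vectors $X_j$. Put $y(a)=\sum a_jy_j$, $G(a)=\tilde Ay(a)$ and $g_j=G(e_j)$. We have obtained
$$\langle y_i,g_j\rangle=0\ \ \forall\,i,j,\qquad\langle y(a),G(a)\rangle=0\ \ \forall\,a\in D,\tag{3.10}$$
$$\delta|b|_\infty\le\Big\|\sum_jb_jg_j\Big\|\le K_0|b|_s\qquad\forall\,b\in\mathbb R^m.\tag{3.11}$$
Also, $G(a)\ne0$ for $a\ne0$, $\|G(a)\|\ge\delta$ for $|a|_p\ge1$, and $\|G(a)-G(a')\|\le\omega(|a-a'|_p)$.

**Step 2. A cone property.** Let $z_1,\dots,z_k\in2B_{\tilde E}$ satisfy $\langle z_i,\tilde Az_j\rangle=0$ for all $i,j$. Suppose some $h_0\in\tilde E$ has $\langle h_0,\tilde Az_j\rangle>0$ for all $j$. We claim that
$$\tilde Az\in\operatorname{cone}\{\tilde Az_1,\dots,\tilde Az_k\}\qquad\forall\,z\in\operatorname{conv}\{0,z_1,\dots,z_k\}.\tag{3.12}$$

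Take $h$ with $\langle h,\tilde Az_j\rangle>0$ for all $j$, and put $w=z+th$ for small $t>0$. Then $\langle w-z_j,\tilde Az_j\rangle>0$. By (3.9),
$$\langle w-z_j,\tilde Aw\rangle\ge0\ \ \text{for all } j,\qquad\langle w,\tilde Aw\rangle\ge0.$$
Averaging with the weights that represent $z$ gives $\langle h,\tilde Aw\rangle\ge0$. Letting $t\to0$ gives $\langle h,\tilde Az\rangle\ge0$.

By adding small multiples of $h_0$, the same conclusion holds whenever $\langle h,\tilde Az_j\rangle\ge0$ for all $j$. Farkas' lemma now proves (3.12).

**Step 3. Linearization.** By (3.11), the $g_j$ are linearly independent. Choose $h_0$ with $\langle h_0,g_j\rangle=1$ for all $j$.

For $a\in\mathbb R_+^m$ with $|a|_1=1$, apply (3.12) to those $y_j$ for which $a_j>0$. This gives
$$G(a)=\sum_j\lambda_j(a)g_j,$$
where $\lambda$ is continuous, nonnegative and nonzero, and $\lambda_j(a)=0$ when $a_j=0$.

By (3.10), it follows that $\langle y(b),G(a)\rangle=0$ for all such $a$ and $b$. Also $\langle h_0,G(a)\rangle>0$. Hence (3.12) applies to each pair $y(a),y(b)$. Extended to be constant on rays, $\lambda$ satisfies (3.5).

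By Lemma 3.6, when $|a|_1=1$ the vector $G(a)$ is a positive multiple of
$$Sa:=\sum_jc_ja_jg_j,\qquad c_j>0.$$
The same holds for all $a\in D$ with $|a|_1\ge1$. Indeed, (3.10) and (3.12), applied to the single vector $y(a)$, show that $G(a/|a|_1)$ is a positive multiple of $G(a)$.

**Step 4. Contradiction.** Choose $i$ with $c_i$ maximal, and put
$$r=(m-1)^{1/s-1/p},\qquad a=(m-1)^{-1/p}\sum_{j\ne i}e_j,\qquad a'=a+re_i.$$
Then $a,a'\in D$ have $\ell_p$ norm at least $1$, and $|a|_s=r$. By (3.11), $\|Sa'\|\le2K_0c_ir$.

Thus the coefficient of $g_i$ in $Sa'/\|Sa'\|$ is at least $1/(2K_0)$, while in $Sa/\|Sa\|$ it is zero. Using (3.11) again,
$$\frac{\delta}{2K_0}\le\left\|\frac{G(a')}{\|G(a')\|}-\frac{G(a)}{\|G(a)\|}\right\|\le\frac{2\omega(r)}{\delta}.$$
As $m\to\infty$ we have $r\to0$, which is a contradiction. ∎

**Corollary 3.8.** *Let $1<p<2$ and $0<\alpha\le1$. Let $E$ be $\ell_p$, $L_p(\Omega)$, $W^{1,p}(\Omega)$ or $W_0^{1,p}(\Omega)$, where $\Omega\subset\mathbb R^N$ is nonempty and open. The following are equivalent.*

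(a) *$\alpha\le p-1$.*

(b) *Some locally $\alpha$-Hölder pseudomonotone operator on $E$ has a stable interior solution.*

(c) *Some locally $\alpha$-Hölder monotone operator $E\to E^*$ has nonmeagre range.*

*Proof.* With its usual norm, $E$ is a closed subspace of an $L_p$ space, hence 2-uniformly convex. Disjointly supported functions span a copy of $\ell_p$. Theorem 3.7 with $s=2$ gives (b)⇒(a), and Lemma 2.4 gives (c)⇒(b).

Let $A$ be the derivative of $\|x\|^p/p$, given in the ambient $L_p$ space by $|x|^{p-2}x$. It is monotone and $(p-1)$-Hölder, and $\langle x,Ax\rangle=\|x\|^p$. It is onto because $E$ is reflexive. Hence (a)⇒(c). □

One might try to prove Theorem 3.4 by first extracting a smooth norm from $A$, as is done for gradients. The next theorem shows that no such general extraction exists, even for coercive monotone operators.

By (2.2), the space constructed has type 2. Spaces with good type and poor smoothness go back to Pisier [14], and our norm is modelled on James's tree space [10]. What is new is the operator, which is built from value functions of dynamic programming.

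**Theorem 3.9.** *For every $p\in(1,2]$ there are a separable, uniformly convex and uniformly smooth Banach space $E$ and a monotone Lipschitz operator $A:E\to E^*$ such that*
$$\langle x,Ax\rangle\ge\|x\|^2\qquad\forall\,x\in E,$$
*although $E$ has no equivalent $p$-uniformly smooth norm.*

*Proof.* Fix $0<\beta<1-1/p$, and put $c=(1-2^{-\beta})^{-1}$. In this proof $n,t,s,r$ range over $1,2,4,\dots$

**Step 1. The space.** Let $T_n$ be the full binary tree with levels $0,\dots,n-1$, growing downward. Let $\mathcal T$ be the disjoint union of these trees.

A *$t$-block* consists of a node of some $T_n$, $n\ge t$, whose level is divisible by $t$, together with its descendants at distance less than $t$. A *branch* of a block runs from its root to its bottom level.

For $x:\mathcal T\to\mathbb R$, write $x(S)=\sum_{v\in S}x(v)$, and define
$$M_t(x)^2=\sum_{t\text{-blocks }B}\ \max_{S\text{ branch of }B}x(S)^2,\qquad\|x\|^2=\sum_tt^{-2\beta}M_t(x)^2.$$
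The functions of finite norm form a Banach space $E$. It is the $\ell_2$-sum of the finite-dimensional spaces supported on the trees $T_n$.

A *$t$-policy* $\pi$ selects one child of every non-bottom node in every $t$-block. It partitions each block into descending paths $P$, each of which ends at the bottom of the block. For $s\le t$ put
$$Q_{\pi,s}(x)^2=\sum_{P,I}x(P\cap I)^2.$$
Here $I$ runs over the dyadic intervals of levels of length $s$, and $P\cap I$ is the part of $P$ with levels in $I$.

The levels of a nonempty $P\cap I$ form a final subinterval of $I$. So $P\cap I$ splits into branches of $r$-blocks, at most one for each $r\le s$. Disjoint branches of length $r$ belong to different $r$-blocks. Minkowski's inequality and Young's convolution inequality give
$$Q_{\pi,s}(x)\le\sum_{r\le s}M_r(x)=:s^\beta\mu_s(x),\qquad\sum_s\mu_s(x)^2\le c^2\|x\|^2.\tag{3.13}$$

**Step 2. The operator.** Let $x$ be finitely supported. Define $V_t^+x(v)$ and $V_t^-x(v)$ as the maximum and the minimum of $x(S)$ over all descending paths $S$ from $v$ to the bottom of its $t$-block. Both are zero on trees without $t$-blocks. Put
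$$Ax=\sum_tt^{-2\beta}(V_t^+x+V_t^-x),$$
acting on $E$ by the coordinate pairing.

For a $t$-policy $\pi$, let $L_\pi x(v)$ be the sum of $x$ along the policy path from $v$ downward. By backward induction, for each $x$ and each sign there is a single policy $\pi$ with $V_t^\pm x=L_\pi x$ at all nodes.

On any finite union of trees, the maps $V_t^\pm$ are thus continuous and piecewise linear, with pieces $L_\pi$. Subdividing the segment $[x,y]$ shows that $V_t^\pm x-V_t^\pm y$ is a convex combination of vectors $L_\pi(x-y)$.

Summing along each policy path gives
$$\langle h,L_\pi h\rangle=\tfrac12\sum_P\Big(h(P)^2+\sum_{v\in P}h(v)^2\Big)\ge0.\tag{3.14}$$
Hence $A$ is monotone.

In (3.14), retain only the terms $h(P)^2$ for paths starting at block roots, and use the two optimal policies for $x$. This yields $\langle x,V_t^+x+V_t^-x\rangle\ge\frac12M_t(x)^2$. Therefore $\langle x,Ax\rangle\ge\frac12\|x\|^2$.

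For the Lipschitz bound, note that $\langle k,L_\pi h\rangle$ is the sum of $k(v)h(w)$ over pairs on one policy path with $w$ at or below $v$. If $v\ne w$, their levels lie in the two halves of a unique dyadic interval of length $2s\le t$. Group the pairs by path and interval. The Cauchy–Schwarz inequality and (3.13) give
$$|\langle k,L_\pi h\rangle|\le Q_{\pi,1}(k)Q_{\pi,1}(h)+\sum_{s<t}Q_{\pi,s}(k)Q_{\pi,s}(h)\le2\sum_{s\le t}s^{2\beta}\mu_s(k)\mu_s(h).$$
Multiplying by $t^{-2\beta}$ and summing over $t$ and both signs, we obtain
$$\|Ax-Ay\|\le4c^3\|x-y\|.$$
So $A$ extends by continuity to $E$, with the same properties.

**Step 3. Failure of smoothness.** Let $v_0,\dots,v_{n-1}$ be a uniformly random branch of $T_n$, and let $v_k'$ be the sibling of $v_k$. The vectors $d_k=e_{v_k}-e_{v_k'}$, $1\le k<n$, are martingale differences with $\|d_k\|\le2\sqrt c$.

Evaluating their sum on the chosen branch gives
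$$\Big\|\sum_kd_k\Big\|\ge(n-1)n^{-\beta}.$$
Since $1-\beta>1/p$, Lemma 2.1(ii) excludes an equivalent $p$-uniformly smooth norm.

**Step 4. Uniform convexity.** Suppose vectors $x_1,\dots,x_k$ as in Lemma 2.1(iii) exist for every $k$. The $j$th signed sum has a norming functional of the form
$$f_j(x)=\sum_Bt(B)^{-\beta}\alpha_{j,B}\,x(S_{j,B}),\qquad\sum_B\alpha_{j,B}^2=1.$$
Here $B$ ranges over all blocks, $t(B)$ is its height, and $S_{j,B}$ is a maximizing branch. Since $\|f_j\|\le1$, we have $f_j(x_i)\ge\frac12$ for $i\le j$ and $f_j(x_i)\le-\frac12$ for $i>j$.

In each block choose a heavy-path policy, as in [19]. At each node, select a child carrying at least half of those branches $S_{1,B},\dots,S_{k,B}$ that pass through the node. Let $\pi_t$ be the resulting $t$-policy.

Each $S_{j,B}$ leaves the policy at most $\log_2k$ times. It is therefore a union of at most $1+\log_2k$ initial segments of distinct policy paths. Each initial segment splits into sets $P\cap I$, with at most one interval $I$ of each dyadic length.

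Define the Hilbertian norm
$$|x|^2=\sum_tt^{-2\beta}\sum_{s\le t}(t/s)^\beta Q_{\pi_t,s}(x)^2.$$
The Cauchy–Schwarz inequality and (3.13) give
$$f_j(x)^2\le c(1+\log_2k)|x|^2,\qquad|x|^2\le c^3\|x\|^2.$$
By Hilbert's inequality, the matrix $(1/(j-i))_{i\ne j}$ has norm at most $\pi$ on $\ell_2$, and hence also on Hilbert-space-valued sequences. Consequently,
$$k(\ln k-1)\le\sum_{i\ne j}\frac{f_j(x_i)}{j-i}\le\pi c^2k\sqrt{1+\log_2k}.$$
This is false for large $k$.

By Lemma 2.1(iii), $E$ has an equivalent uniformly convex and uniformly smooth norm. Pass to that norm and multiply $A$ by a suitable constant. ∎

## 4. Examples

**Example 4.1 (Signorini constraints).** Let $\Omega$ be a bounded Lipschitz domain and $1<p<2$. Take
$$E=W^{1,p}(\Omega),\qquad C=\{u:u\ge0\text{ on }\partial\Omega\}.$$
The subspace $W_0^{1,p}(\Omega)$ is free at every point of $C$ and contains $\ell_p$. By Theorem 3.4, no Lipschitz pseudomonotone operator on $C$ has a stable solution.

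If $A$ is monotone and locally Lipschitz, Lemma 2.4 shows more: the problem $VI(C,A-f)$ is solvable only for a meagre set of loads $f$.

**Example 4.2 (Box constraints).** Let $1<p<2$ and $C=\{x\in L_p[0,1]:a\le x\le b\}$, with $a,b$ measurable. Suppose $A$ is Lipschitz and pseudomonotone. Then a stable solution satisfies $x^*(t)\in\{a(t),b(t)\}$ almost everywhere.

Otherwise $a+2\eta\le x^*\le b-2\eta$ on a set $S$ of positive measure, for all small $\eta>0$. Split $S$ into $n$ sets $S_i$ of equal measure, and put $W=\eta\sum\varepsilon_i\mathbf 1_{S_i}$. Its norm is always $\eta|S|^{1/p}$, and it is $\sigma$-diffuse with
$$\sigma=\eta|S|^{1/p}n^{1/2-1/p}\longrightarrow0.$$
For $\eta$ small enough, Lemma 3.3 contradicts (1.2).

**Example 4.3 (Sharpness of (3.3)).** Let $1<p<2$ and $p'=p/(p-1)$. Let $H$ be a symmetric Hadamard matrix of order $n/2$. Consider the skew, hence monotone, operator
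$$A=\begin{pmatrix}0&H\\-H&0\end{pmatrix}:\ell_p^n\to\ell_{p'}^n.$$
Interpolation between $\ell_1\to\ell_\infty$ and $\ell_2\to\ell_2$ gives $L\le n^{1/p'}$. Comparison with the Euclidean norm gives
$$\|Ax\|_{p'}\ge2^{-1/2}n^{1/p'+1/2-1/p}\|x\|_p.$$
Thus one may take $LR/\delta\le2\sqrt2\,n^{1/p-1/2}$, while $d(\ell_p^n)=n^{1/p-1/2}$. The constant in (3.3) can be chosen independently of $n$, so the linear dependence on $LR/\delta$ is optimal.

**Example 4.4 (The hypotheses are needed).**

(i) A nonzero constant operator on the unit ball of a uniformly convex space has a stable solution. So Theorem 3.4 must be restricted to free directions.

(ii) For $q>2$, the normalized duality mapping of $\ell_q$ is monotone and Lipschitz, and its zero is stable. So 2-uniform convexity cannot be replaced by $q$-uniform convexity.

(iii) On $\ell_p\oplus\ell_{p'}$, $1<p<2$, the map $(x,y)\mapsto(y,-x)$ is a monotone linear isomorphism onto the dual, which has type $p$. So the condition $s>p$ in Theorem 3.7 cannot be relaxed to $s=p$.

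## 5. Conclusion

In a 2-uniformly convex space, a Lipschitz pseudomonotone variational inequality can have a stable solution only if its free directions are Hilbertian. Outside spaces isomorphic to Hilbert spaces, convergence theorems under these hypotheses therefore address, in the unconstrained case, only ill-posed problems.

To cover well-posed equations in $L_p$ or $W^{1,p}$ with $1<p<2$, an analysis must admit operators that are no better than $(p-1)$-Hölder. We have proved this sharp threshold for interior solutions, and have not determined it for general constrained solutions.

## References

[1] M. Bianchi, N. Hadjisavvas, and S. Schaible. On pseudomonotone maps T for which −T is also pseudomonotone. *Journal of Convex Analysis*, 10:149–168, 2003.

[2] N. Borchard and G. Wachsmuth. Characterization of Hilbertizable spaces via convex functions. arXiv:2506.04686, 2025.

[3] G. Cai, A. Gibali, O. S. Iyiola, and Y. Shehu. A new double-projection method for solving variational inequalities in Banach spaces. *Journal of Optimization Theory and Applications*, 178:219–239, 2018.

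[4] Y. Censor, A. Gibali, and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *Journal of Optimization Theory and Applications*, 148:318–335, 2011.

[5] R. Deville, G. Godefroy, and V. Zizler. *Smoothness and Renormings in Banach Spaces*. Longman, Harlow, 1993.

[6] D. Drivaliaris and N. Yannakakis. Hilbert space structure and positive operators. *Journal of Mathematical Analysis and Applications*, 305:560–565, 2005.

[7] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Arkiv för Matematik*, 8:103–105, 1969.

[8] M. Fabian, J. H. M. Whitfield, and V. Zizler. Norms with locally Lipschitzian derivatives. *Israel Journal of Mathematics*, 44:262–276, 1983.

[9] C. Huang, J. Peng, and Y. Tang. On α-monotone operators and their resolvent in Banach spaces. arXiv:2510.12538, 2025.

[10] R. C. James. A separable somewhat reflexive Banach space with nonseparable dual. *Bulletin of the American Mathematical Society*, 80:738–743, 1974.

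[11] S. Kwapień. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Mathematica*, 44:583–595, 1972.

[12] F. Ma. A subgradient extragradient algorithm for solving monotone variational inequalities in Banach spaces. *Journal of Inequalities and Applications*, 2020:26, 2020.

[13] R. R. Phelps. *Convex Functions, Monotone Operators and Differentiability*. Springer, Berlin, 2nd edition, 1993.

[14] G. Pisier. Un exemple concernant la super-réflexivité. *Séminaire Maurey–Schwartz 1974–1975*, Annexe 2.

[15] G. Pisier. *Martingales in Banach Spaces*. Cambridge University Press, 2016.

[16] G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20:326–350, 1975. (Original source of the martingale inequalities in Lemma 2.1.)

[17] R. T. Rockafellar. On the maximality of sums of nonlinear monotone operators. *Transactions of the American Mathematical Society*, 149:75–88, 1970.

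[18] Y. Shehu. Single projection algorithm for variational inequalities in Banach spaces with application to contact problem. *Acta Mathematica Scientia*, 40:1045–1063, 2020.

[19] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.

[20] G. Stampacchia. Formes bilinéaires coercitives sur les ensembles convexes. *Comptes Rendus de l'Académie des Sciences*, 258:4413–4416, 1964.

[21] G. C. Ugwunnadi, M. H. Harbau, M. O. Ezugorie, and I. G. Ezugorie. Modified double inertial subgradient extragradient method for solving variational inequality problems in Banach spaces. *Fixed Point Methods and Optimization*, 1(2):161–176, 2024.
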